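# Maxmin Values of Random Game Trees under Random Imperfect Recall Abstractions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Game Theory, Imperfect Recall, Maxmin Strategies, Random Games.

**Abstract:** Algorithms for imperfect recall games have been tested on random games whose information sets are merged at random. We ask how much of this merging the maxmin value survives. We study perfect-information trees with $n$ rounds, fixed numbers $a\ge2$ of actions and $b\ge2$ of replies, and independent uniform utilities. In each round, the nodes of the maximizer are assigned at random to $K$ information sets, while the minimizer stays fully informed. For $K\ll b^n$, no behavioral strategy asymptotically beats uniformly random play. For $K\gg b^n$, the loss tends to zero. The threshold for losing nothing at all is $\max(b,\lambda^2)^n$, where $\lambda$ is the slope of the minimax recursion at its interior fixed point. Between the two thresholds, the loss follows an explicit power law. For $a=b$ and $N$ leaves, the second threshold is $N^{0.6115\ldots}$ when $b=2$, and it equals $\sqrt N$ exactly when $b\ge461$. Above it, a linear-time algorithm finds an exact maxmin strategy with probability tending to one.

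## 1 INTRODUCTION

A strategy in a large extensive-form game can be stored compactly if many decision points share one distribution over actions. Merging decision points in this way usually destroys perfect recall. The quality of the resulting abstraction is measured by its *maxmin value*, the largest expected utility that a behavioral strategy guarantees. Computing this value is NP-hard (Koller and Megiddo, 1992).

Bošanský et al. (2016) approximate it by a branch-and-bound search, which they evaluate on random games with randomly merged information sets. They regard these instances as unfavorable, because nodes merged at random often call for different actions. However, a player can frequently avoid a conflict by steering the game away from one of the two nodes. This raises a basic question about the instances themselves: *how many information sets must a random abstraction keep in order to preserve the value?*

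Existing results do not answer it. Guarantees for imperfect recall abstractions require merged nodes to have similar utilities (Lanctot et al., 2012; Kroer and Sandholm, 2016), which fails for random merges. Work on the value of recall gives worst-case characterizations (Berker et al., 2026). The values of random game trees are well understood when the players are unrestricted (Pearl, 1980; Ali Khan et al., 2005; Martin and Stasiński, 2020; Angel et al., 2026). Hash collisions in game search (Hyatt and Cozzie, 2005) and abstractions of random games (Li and Huang, 2026) have been studied experimentally. We know of no earlier threshold result for random abstractions.

### 1.1 Our Contribution

We answer the question for the random trees of Pearl (1980), in which all moves are observed before the abstraction is applied. Only the maximizing player is abstracted. The branching factors are fixed and the number of rounds $n$ grows.

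A natural benchmark is the abstraction in which the player remembers the replies of the opponent and forgets his own actions. It has fewer than $b^n$ information sets per round and never loses value. We prove three results.

1. No abstraction chosen independently of the utilities is useful with $o(b^n)$ information sets per round. A random abstraction approximately preserves the value as soon as $K/b^n\to\infty$.
2. The threshold at which a random abstraction preserves the value *exactly* is $\max(b,\lambda^2)^n$. It therefore matches the benchmark when $\lambda^2<b$ and is exponentially larger when $\lambda^2>b$. Both cases occur, and equality never does.
3. Between the two thresholds, the loss has order $(b^n/K)^\theta$ for an explicit exponent $\theta$. For binary trees, $\theta\approx2.74$.

The negative results apply to all behavioral strategies. The positive results are attained by pure strategies, which we construct with a repair algorithm. The full proofs are in the appendix.

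## 2 TECHNICAL PRELIMINARIES

Fix integers $a,b\ge2$. Unless indicated otherwise, constants depend only on $a$ and $b$.

The game has $n$ rounds. In each round, player 1 (the maximizer) chooses one of $a$ *actions*, and then player 2 chooses one of $b$ *replies*. The $N=(ab)^n$ leaves have independent utilities, uniform on $[0,1]$.

A *position* is a node of player 1 or a leaf. Its *height* is the number of rounds that remain. Action $i$ at position $x$ has $b$ *successors* $x_{i1},\dots,x_{ib}$. We write $\mathrm{val}(x)$ for the minimax value of $x$, and $V$ for the value of the root. The value of an action is the least value of its successors. A *plan* chooses one action at every node of player 1, without regard to any abstraction.

### 2.1 Abstractions

An *abstraction* partitions the nodes of player 1 in each round into information sets. Since different rounds are not merged, there is no absentmindedness. A behavioral strategy $\beta$ assigns a distribution over actions to each information set. Player 2 observes everything, so the utility that $\beta$ guarantees from $x$ satisfies

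$$\mathrm{val}_\beta(x)=\sum_{i=1}^a\beta(x,i)\min_{k\le b}\mathrm{val}_\beta(x_{ik})\le\mathrm{val}(x).\tag{1}$$

The maxmin value of the abstraction is $\max_\beta\mathrm{val}_\beta(\text{root})$.

In the *random abstraction*, every node of player 1 receives an independent uniform label from $\{1,\dots,K\}$. Nodes of the same round with the same label form an information set. We denote its maxmin value by $V_K$. Probabilities refer to both the utilities and the labels.

*Example 1:* Merge two nodes whenever they follow the same sequence of replies. Player 1 then forgets only his own actions, so he has A-loss recall (Kaneko and Kline, 1995). A plan reaches just one node of each information set, and hence every plan can still be played. This abstraction has at most $b^{n-1}$ information sets per round, and its maxmin value is $V$.

### 2.2 Winning and Forced Positions

Fix a *target* $v\in(0,1)$. A position or action is *winning* if its value is at least $v$. A position of height $j$ is winning with probability $p_j$, where

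$$p_0=1-v,\qquad p_j=f(p_{j-1}),\qquad f(p)=1-(1-p^b)^a.$$

A winning position of positive height is *forced* if it has exactly one winning action, and *flexible* otherwise. Define

$$m(p)=\frac{pf'(p)}{f(p)}=b\cdot\frac{ap^b(1-p^b)^{a-1}}{1-(1-p^b)^a},\qquad m_j=m(p_{j-1}).$$

A winning position of height $j$ is thus forced with conditional probability $m_j/b$. Given its set of winning actions, the subtrees at their successors are independent, and each is conditioned only on being winning.

The next two lemmas collect what we need about $f$. The fixed point and the scale of the fluctuations of $V$ go back to Pearl (1980) and Ali Khan et al. (2005).

**Lemma 1.** *The function $m$ decreases strictly from $b$ to $0$. The map $f$ has a unique fixed point $\xi\in(0,1)$, and its iterates $f^t(p)$ tend to $0$ for $p<\xi$ and to $1$ for $p>\xi$. The number $\lambda=f'(\xi)=m(\xi)$ satisfies $1<\lambda<b$ and $\lambda^2\ne b$.*

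Put $v^*=1-\xi$.

**Lemma 2.** *The following holds for every sufficiently small $\kappa>0$. If $|p_0-\xi|\le\kappa\lambda^{-h}$ and $0\le i<j\le h$, then*

1. *$p_j-\xi$ is within a factor of 2 of $\lambda^j(p_0-\xi)$;*
2. *$m_{i+1}\cdots m_j$ is within a factor of 2 of $\lambda^{j-i}$, and $m_j\ge(1+\lambda)/2$.*

*Moreover, there are numbers $\eta_t\to0$ such that, for all $n\ge t$,*

$$\Pr\big[\,|V-v^*|>\kappa\lambda^{t-n}\,\big]\le\eta_t.\tag{2}$$

## 3 THRESHOLDS FOR RANDOM ABSTRACTIONS

In the following theorems, $n\to\infty$ and $K$ depends on $n$.

### 3.1 Approximate Preservation of the Value

**Theorem 1.** *The utility guaranteed by uniformly random play converges in probability to a constant $v_{\rm unif}<v^*$.*

1. *For any abstractions chosen independently of the utilities, with at most $K=o(b^n)$ information sets per round, the maxmin value converges in probability to $v_{\rm unif}$.*
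2. *For the random abstraction with $K/b^n\to\infty$, the value $V_K$ converges in probability to $v^*$.*

The first part holds because a fixed strategy beats $v_{\rm unif}$ by a constant with probability $e^{-\Omega(b^n)}$. A small abstraction offers too few essentially different strategies to make up for this.

### 3.2 Exact Preservation and the Size of the Loss

**Theorem 2.** *Let $K^*=\max(b,\lambda^2)^n$. Then*

$$\Pr[V_K=V]\longrightarrow\begin{cases}0&\text{if }K/K^*\to0,\\[2pt]1&\text{if }K/K^*\to\infty.\end{cases}$$

*In the second case, Algorithm 1 with target $V$ returns a pure maxmin strategy with probability tending to one, using $O(N)$ arithmetic and table operations.*

**Theorem 3.** *Suppose that $\lambda^2>b$, $K/b^n\to\infty$ and $K/K^*\to0$. Let*

$$\delta=\left(\frac{b^n}{K}\right)^{\theta},\qquad\theta=\frac{\ln\lambda}{\ln(\lambda^2/b)}.$$

*There is $c>0$, and for every $\eta>0$ there is $C_\eta$, such that for all large $n$,*

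$$\Pr[\,c\,\delta\le V-V_K\le C_\eta\,\delta\,]\ge1-\eta.$$

Both theorems follow from matching estimates at each scale $h$. Fix $\kappa$ small enough for Lemma 2 and for the proof of Proposition 1, and put

$$v_h=v^*-\kappa\lambda^{-h},\qquad K_h=b^{\,n-h}\lambda^{2h}.$$

**Proposition 1.** *There are constants $c_0>0$, $h_0$ and $t_0$ such that, whenever $h_0\le h\le n-t_0$ and $K\le c_0K_h$,*

$$\Pr[V_K\ge v_h]\le3\exp(-b^{\,n-h-t_0}).$$

The idea is as follows. Guaranteeing $v_h$ requires success in $b^{n-h}$ subtrees of height $h$. A constant fraction of them contain about $\lambda^h$ unavoidable positions each. The labels create about $(b^{n-h}\lambda^h)^2/K$ conflicts among these positions. When $K\ll K_h$, the $e^{O(b^{n-h})}$ possible choices of subtrees do not suffice to avoid every conflict.

## 4 REPAIR ALGORITHM

We now construct strategies. The algorithm starts to follow a winning plan. When two of its positions fall into one information set, it diverts the play away from one of them. Resolving collisions by local changes is familiar from cuckoo hashing (Pagh and Rodler, 2004) and from the algorithm of Moser and Tardos (2010). Here, however, one diversion may open a subtree of any height, so it matters which position gives way.

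Fix a target $v\le V$. The *first* and *second* actions of a position are its two winning actions of lowest index. A forced position has only a first action. We consider only positions reached through first and second actions.

The *guard* of a position $y$ is its nearest flexible proper ancestor at which the path to $y$ takes the first action. Switching the guard to its second action makes $y$ unreachable. Some positions have no guard.

We use weights to decide which position gives way. Let $\alpha_0=0$ and

$$\alpha_j=1+\max(m_j,1)\,\alpha_{j-1},\qquad\Lambda=\sum_{j=1}^n\alpha_jb^{-j/2},\qquad d_j=\Lambda b^{j/2},\qquad\varepsilon_j=\frac{\alpha_j}{b\,d_j}.\tag{3}$$

The root has weight $d_n$. If a flexible position has height $j$ and weight $w$, the successors of its first action have weight $\varepsilon_jw+d_j$. In all other cases, successors inherit the weight of their parent position.

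```
Algorithm 1: Repair
input:  utilities, labels, and a target v ≤ V
output: a pure strategy guaranteeing v, or failure

 1  compute val(x) for every position x;  queue ← (root)
 2  while the queue is not empty do
 3      remove the front position y from the queue
 4      append the non-leaf successors of the first action of y
 5      if the information set of y has no holder then make y its holder
 6      else
 7          y⁻ ← the lighter of y and the holder (y in case of a tie)
 8          make the other one the holder
 9          if y⁻ has no guard then return failure
10          if the guard of y⁻ is not yet switched then
11              switch it and append the successors of its second action
12  return the strategy that, in each information set with a holder, plays
    the holder's second action if the holder is switched and its first
    action otherwise (and plays arbitrarily elsewhere)
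```

**Observation 1.** If the algorithm does not fail, its output guarantees $v$. To see this, consider the plan that plays second actions at switched positions and first actions elsewhere. Every non-leaf position that it reaches has been processed. A processed position that is not a final holder has a switched guard, so it is not reached. The output therefore agrees with the plan wherever the plan leads, and all leaves reached are winning. Each position enters the queue at most once, so the algorithm uses $O(N)$ operations.

### 4.1 Theoretical Properties of the Repair Algorithm

**Proposition 2.** *There is a constant $C$ such that, for all $n$, $K$ and $v\in(0,1)$, Algorithm 1 with target $v$ fails with probability at most*

$$C\,\Lambda\sqrt{b^n/K}.$$

*This holds both conditionally on $V\ge v$ and conditionally on $V=v$.*

The weights are chosen so that a collision between weights $w$ and $w'$ creates new work of expected weight $O(ww')$. The proof then shows that the cascade of repairs remains small when $K\gg\Lambda^2b^n$.

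## 5 VALUES OF THE EXPONENTS

Both cases of Theorem 2 occur in small trees. For $a=b=2$, we have $\lambda=6-2\sqrt5$ and $\lambda^2\approx2.33>b$. For $a=2$ and $b=3$, we have $\lambda^2\approx2.83<b$.

When the branching factors are equal, $b^n=\sqrt N$, and the change of regime comes late.

**Proposition 3.** *Let $a=b$. Then $\lambda^2>b$ for $2\le b\le460$, and $\lambda^2<b$ for $b\ge461$.*

Table 1: Rounded values of the constants for $a=b$.

| $b$ | $v^*$ | $\lambda^2$ | $\log_NK^*$ | $\theta$ |
|---|---|---|---|---|
| 2 | 0.382 | 2.33 | 0.612 | 2.74 |
| 3 | 0.318 | 3.81 | 0.608 | 2.81 |
| 4 | 0.276 | 5.35 | 0.605 | 2.88 |
| 5 | 0.245 | 6.95 | 0.602 | 2.95 |
| 6 | 0.222 | 8.57 | 0.600 | 3.01 |
| 100 | 0.033 | 143 | 0.539 | 6.96 |

## 6 CONCLUSIONS

For random perfect-information trees, we have found the thresholds at which a random abstraction preserves the maxmin value approximately and exactly, and the order of the loss between them.

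The results also bear on the design of benchmarks. At any fixed accuracy, uniform play is asymptotically optimal for $K\ll b^n$, and the repair algorithm is asymptotically optimal for $K\gg b^n$. In this model, finding an approximate maxmin strategy can therefore be difficult only when $K$ is of order $b^n$.

We have not determined the limiting value inside that window. We have also not treated games with hidden moves before abstraction, which the generator of Bošanský et al. (2016) allows.

## APPENDIX

**Proof of Lemma 1.** We have $m(p)=ab\big/\sum_{i=0}^{a-1}(1-p^b)^{-i}$, which decreases strictly from $b$ to $0$. The function $s\mapsto\ln f(e^s)-s$ on $(-\infty,0]$ has derivative $m(e^s)-1$, so it is strictly concave. It tends to $-\infty$ on the left, and it vanishes at $0$ with derivative $-1$. Hence it has exactly one other zero, $\ln\xi$, where its derivative is positive.

This gives $1<\lambda<b$. It also gives $f(p)<p$ on $(0,\xi)$ and $f(p)>p$ on $(\xi,1)$, from which the limits of the iterates follow.

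The polynomial $f(p)-p$ has integer coefficients and leading coefficient $\pm1$. Thus $\xi$ is an algebraic integer, and so is

$$\lambda/(ab)=\xi^{b-1}(1-\xi^b)^{a-1}.$$

If $\lambda^2=b$, the square of this number is $1/(a^2b)$, which is not an algebraic integer. ∎

**Proof of Lemma 2.** Near $\xi$, both $(f(p)-\xi)/(p-\xi)$ and $m(p)$ have the form $\lambda\exp(O(|p-\xi|))$. Suppose that the first claim holds for all indices below $j$. Then $\sum_{i<j}|p_i-\xi|\le2\kappa/(\lambda-1)$, so every product of error factors up to step $j$ is $e^{O(\kappa)}$. For small $\kappa$, both numbered claims follow by induction.

For (2), take $p_0=\xi\pm\kappa\lambda^{t-n}$. Then $p_{n-t}$ lies on the corresponding side of $\xi$, at distance at least $\kappa/2$. Since $\Pr[V\ge1-p_0]=p_n$, we may take

$$\eta_t=1-f^t(\xi+\kappa/2)+f^t(\xi-\kappa/2).\qquad∎$$

We need two further lemmas for the negative results. The *frontier* of a plan at height $h$ is the set of $b^{n-h}$ positions of that height which the plan can reach.

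**Lemma 3.** *There are at most $a^{b^{n-h}}$ frontiers at height $h$. If $\mathrm{val}_\beta(\mathrm{root})\ge v$, then some plan reaches only positions $x$ with $\mathrm{val}_\beta(x)\ge v$.*

*Proof.* A frontier is determined by $1+b+\dots+b^{n-h-1}\le b^{n-h}$ choices of an action. By (1), every non-leaf position with $\mathrm{val}_\beta\ge v$ has an action whose successors all satisfy the same inequality. ∎

**Lemma 4.** *Two independent lists, each consisting of $s\ge1$ independent uniform labels, have no label in common with probability at most $2\exp\big(-s^2/(8(K+s))\big)$.*

*Proof.* Let $K'$ be the least multiple of $K$ with $K'\ge s$, so that $K'\le K+s$. Generate the labels by reducing uniform labels from $\{1,\dots,K'\}$ modulo $K$. Lists that are disjoint after reduction were disjoint before it, so it suffices to bound the probability for $K'$.

The first list has at most $s/8$ distinct values with probability at most

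$$2^s\big(s/(8K')\big)^{7s/8}\le e^{-s},$$

by a union bound over the set of indices at which new values appear. If it has more, the second list avoids them with probability at most $\exp(-s^2/(8K'))$. ∎

**Proof of Proposition 1.** Use the target $v=v_h$ with $h\ge2$. We take $\kappa$ small enough that $v\ge v^*/2$.

*(1) Conflicts that randomization cannot resolve.* Let $\gamma=\min(v^*,\xi)/4$. Call a position of height 1 *sharp of type $i$*, for $i\in\{1,2\}$, if action $i$ has value in $[v,v+\gamma]$ and every other action has value below $v-\gamma$. To obtain $\mathrm{val}_\beta\ge v$ there, $\beta$ must play $i$ with probability greater than $1/2$. Two sharp positions of different types with the same label therefore cannot both have $\mathrm{val}_\beta\ge v$.

Each type occurs with probability at least $\gamma^{b+a-1}$. Call a position of height 2 *brittle* if it is forced and the first two successors of its winning action are sharp of types 1 and 2, respectively. Since $p_1$ is bounded away from $0$ and $1$, a winning position of height 2 is brittle with probability at least some $\pi>0$. This constant does not depend on $h$ or on the small number $\kappa$.

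*(2) Unavoidable positions.* Say that $y$ is *tied* to a winning position $x$ if $y=x$, or if $x$ is forced and $y$ is tied to a successor of its winning action. By (1), if a forced position has $\mathrm{val}_\beta\ge v$, then so do all successors of its winning action. Hence $\mathrm{val}_\beta(x)\ge v$ implies $\mathrm{val}_\beta(y)\ge v$ for all $y$ tied to $x$.

Let $Z_j$ be the number of brittle positions tied to a position of height $j$, conditioned on that position being winning. For $j>2$, the variable $Z_j$ is a sum of $b$ independent copies of $Z_{j-1}$ with probability $m_j/b$, and is zero otherwise. Writing $r_j=\mathbb EZ_j^2/(\mathbb EZ_j)^2$, we obtain

$$\mathbb EZ_j=m_j\,\mathbb EZ_{j-1},\qquad r_j=\frac{r_{j-1}+b-1}{m_j}.$$

Lemma 2 gives

$$\mathbb EZ_h\ge\pi\lambda^{h-2}/2,\qquad r_h\le r:=\max\{1/\pi,\ 2(b-1)/(\lambda-1)\}.$$

Call a winning position of height $h$ *rigid* if at least $\pi\lambda^{h-2}/4$ brittle positions are tied to it, and *loose* otherwise. By the Paley–Zygmund inequality, a winning position of height $h$ is rigid with probability at least $1/(4r)$. The unconditional probability of being loose is therefore at most

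$$\xi'=(\xi+2\kappa)\big(1-1/(4r)\big).$$

Since $r$ does not depend on $\kappa$, we can fix $\kappa$ so that $\xi'<\xi$.

*(3) Rigid positions cannot be bypassed.* Choose $t_0$ with $f^{t_0}(\xi')\le(2ea)^{-2}$. Call a position of height $h+t_0$ *safe* if some plan from it reaches only loose positions at height $h$. Distinct positions are safe independently, each with probability at most $f^{t_0}(\xi')$.

Put $\ell=b^{n-h-t_0}$. The probability that some frontier at height $h+t_0$ contains at least $\ell/2$ safe positions is at most

$$a^\ell\,2^\ell\,(2ea)^{-\ell}=e^{-\ell}.$$

Fix utilities for which there is no such frontier. Consider a frontier at height $h$ consisting of winning positions. Below each unsafe position reached by its plan, it contains a rigid position. It thus contains at least $\ell/2$ rigid positions, and at least

$$s=\lceil\ell\pi\lambda^{h-2}/8\rceil$$

sharp positions of each type are tied to its members.

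*(4) The labels.* For every such frontier, select $s$ of these sharp positions of each type, without looking at the labels. If $V_K\ge v$, then Lemma 3 and steps (1) and (2) show that, for some frontier, the two selected lists have no common label. By Lemmas 3 and 4, this has probability at most

$$2\,a^{b^{n-h}}\exp\left(-\frac1{16}\min\{s,\ s^2/K\}\right).$$

We have $s\ge c_1b^{n-h}\lambda^h$ for a constant $c_1>0$. If $h\ge h_0$ and $K\le c_0K_h$, the minimum is therefore at least $b^{n-h}\min\{c_1\lambda^{h_0},\,c_1^2/c_0\}$. Choose $h_0$ and $c_0$ so that this is at least $16(1+\ln a)\,b^{n-h}$. The total probability is then at most $e^{-\ell}+2e^{-b^{n-h}}\le3e^{-\ell}$. ∎

**Proof of Proposition 2.** Write $R=d_n^2=\Lambda^2b^n$. We may assume that $K\ge4e^2b^4R$, since otherwise the bound is trivial for large $C$.

*(1) Two inequalities.* By (3), the sequence $\alpha_j$ is increasing, $\alpha_j\le d_j$, and $\sum_{j=1}^nb\varepsilon_j=1$. Define $A_0=D_0=0$ and

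$$A_j=\alpha_j\prod_{i=1}^j(1+b\varepsilon_i),\qquad D_j=bD_{j-1}+bA_{j-1}d_j,\qquad F_j(w)=A_jw+D_j.$$

Then

$$1+(m_j+b\varepsilon_j)A_{j-1}\le A_j\le e\alpha_j,\qquad D_j\le e\,b^{j+1}\Lambda\sum_{i\le j}\alpha_ib^{-i/2}\le eb\,d_j^2.$$

Using also $\alpha_j=b\varepsilon_jd_j$ and $bd_{j-1}^2=d_j^2$, we get, for $j\ge1$ and $w\ge0$,

$$w+m_jF_{j-1}(w)+(b-m_j)F_{j-1}(\varepsilon_jw+d_j)\le F_j(w),\tag{4}$$

$$bF_{j-1}(w)\le eb\,(\alpha_jw+d_j^2)\le eb^2(\varepsilon_jw+d_j)^2.\tag{5}$$

*(2) One iteration, given $V\ge v$.* Reveal the label and the set of winning actions of a position only when it leaves the queue. These data determine the run of the algorithm. Given the past, the next position has a uniform label, and it is forced with probability $m_j/b$, where $j$ is its height.

Let $W$ be the total weight of the processed positions, and define the potential

$$\Psi=W+\sum_{y\text{ in the queue}}F_{\mathrm{height}(y)}(\mathrm{weight}(y)).$$

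Suppose that the next position has weight $w$. By (4), lines 3–4 do not increase $\Psi$ in expectation.

Now suppose that this position collides with a holder of weight $w'$. If the lighter of the two has a guard of height $j$ and weight $\hat w$, then $\min(w,w')=\varepsilon_j\hat w+d_j$. Switching that guard adds $bF_{j-1}(\hat w)$ to $\Psi$, which is at most $eb^2ww'$ by (5). If the lighter one has no guard, its weight is $d_n$, and so $ww'\ge R$.

Each holder is hit with probability at most $1/K$, and the holders have total weight at most $W$. Consequently, given the past,

$$\mathbb E[\Delta\Psi]\le\frac{eb^2wW}{K},\qquad\Pr[\text{failure in this iteration}]\le\frac{wW}{KR}.\tag{6}$$

*(3) The whole run.* Put $L=\sqrt{RK}$, so that $eb^2L/K\le1/2$. Let $\tau$ be the first time at which the algorithm ends or $\Psi>L$. This time is bounded, and $W\le L$ before it. Summing the first inequality of (6) gives

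$$\mathbb E\Psi_\tau\le\Psi_0+\tfrac12\mathbb EW_\tau\le\Psi_0+\tfrac12\mathbb E\Psi_\tau.$$

Hence $\mathbb EW_\tau\le\mathbb E\Psi_\tau\le2\Psi_0$. By Markov's inequality, $\Pr[\Psi_\tau>L]\le2\Psi_0/L$. By the second inequality of (6), the probability of failure by time $\tau$ is at most $2\Psi_0L/(KR)$. Together,

$$\Pr[\text{failure}]\le4\Psi_0/\sqrt{RK}.\tag{7}$$

Since $\Psi_0=F_n(d_n)\le e(b+1)R$, the claim follows.

*(4) Conditioning on $V=v$.* The utilities are almost surely distinct. Condition also on the leaf $z$ whose utility is $V$. Given that $z$ has utility $v$, the event that it determines $V$ is described, up to a null set, by two conditions at each position on the path to $z$:

- All actions off the path have value below $v$.
- All other successors of the action on the path have value above $v$.

These conditions concern disjoint subtrees. Thus the non-leaf positions on the path are forced and have weight $d_n$. The $b-1$ side successors at each height are independent and conditioned only on being winning.

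In the definition of $\Psi$, let a queued path position of height $j$ contribute

$$\sum_{i=1}^j\big(d_n+(b-1)F_{i-1}(d_n)\big)$$

instead of $F_j(d_n)$. Lines 3–4 leave $\Psi$ unchanged at such a position, and the derivation of (7) is otherwise the same. Finally,

$$n\le\sum_{i=1}^n\alpha_i\le\sum_{i=1}^nd_i\le4d_n,\qquad\sum_{i=1}^nd_i^2\le2R,$$

so again $\Psi_0=O(R)$. ∎

To apply Proposition 2, we estimate $\Lambda$.

**Lemma 5.** *(i) If $n\ge t$ and $|v-v^*|\le\kappa\lambda^{t-n}$, then $\Lambda^2b^n=O(b^{2t}K^*)$.*

*(ii) If $\lambda^2>b$ and $1\le h\le n$, then*

$$\Pr[V_K<v_h]\le\eta_{n-h}+O\big(\sqrt{K_h/K}\big).$$

*Proof.* We have $\alpha_j=\sum_{i=1}^j\prod_{k=i+1}^j\max(m_k,1)$.

For (i), apply Lemma 2 to the indices up to $n-t$, and bound each remaining factor by $b$. This gives $\alpha_j=O(b^t\lambda^j)$. Since $\lambda\ne\sqrt b$, summing a geometric series yields $\Lambda=O\big(b^t\max(1,\lambda/\sqrt b)^n\big)$.

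For (ii), use the target $v_h$. All $p_j$ are at least $\xi$, so $m_j\le\lambda$ and $\alpha_j=O(\lambda^j)$. Moreover, $p_h\ge\xi+\kappa/2$. By Lemma 1, we therefore have $m_j\le1$ once $j-h$ exceeds a constant, and so $\alpha_j=O(\lambda^h+j-h)$ for $j>h$. It follows that $\Lambda=O((\lambda/\sqrt b)^h)$, that is, $\Lambda^2b^n=O(K_h)$. Now combine (2), Observation 1 and Proposition 2. ∎

**Proof of Theorem 1.**

*(1) Uniform play.* Let $U_j$ be the utility guaranteed by uniform play from a position of height $j$, and let $U_j'$ be an independent copy. Then

$$\mathbb EU_{j+1}\le\mathbb E\min(U_j,U_j')=\mathbb EU_j-\tfrac12\mathbb E|U_j-U_j'|.$$

The means decrease to a limit $v_{\rm unif}$, and $\mathbb E|U_j-\mathbb EU_j|\le\mathbb E|U_j-U_j'|\to0$. Thus $U_n\to v_{\rm unif}$ in probability. Uniform play is available in every abstraction, so Proposition 1 with $K=1$ and $h=h_0$ gives $v_{\rm unif}\le v_{h_0}<v^*$.

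*(2) A fixed strategy.* Let $\beta$ be chosen without knowledge of the utilities. We claim that

$$\mathbb E\varphi(\mathrm{val}_\beta(x))\le\mathbb E\varphi(U_j)$$

for every position $x$ of height $j$ and every nondecreasing concave $\varphi$. This is clear for $j=0$. For $j\ge1$, the quantity $\varphi(\mathrm{val}_\beta(x))$ is nondecreasing and concave in each of the $ab$ independent successor values in (1). By induction, replacing these values one at a time with independent copies of $U_{j-1}$ does not decrease its mean. The $a$ minima are then independent and identically distributed. Averaging over cyclic shifts of $\beta(x,\cdot)$ and applying Jensen's inequality proves the claim.

Fix $\epsilon>0$ and choose $j$ with $\mathbb EU_j\le v_{\rm unif}+\epsilon$. From a position $x$ of height $h=j+t$, player 2 can follow any of $b^t$ fixed sequences of replies and play optimally afterwards. Each sequence yields a fixed convex combination of values $\mathrm{val}_\beta$ at height $j$, so its payoff has mean at most $v_{\rm unif}+\epsilon$. Different sequences use disjoint subtrees, so their payoffs are independent. Markov's inequality gives

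$$\Pr[\mathrm{val}_\beta(x)\ge v_{\rm unif}+2\epsilon]\le\left(\frac{v_{\rm unif}+\epsilon}{v_{\rm unif}+2\epsilon}\right)^{b^t}.$$

Fix $t$ so that this is at most $1/(ea)$. By Lemma 3 and independence, the probability that some frontier at height $h$ consists entirely of such positions is at most $e^{-b^{n-h}}$. This event involves $\beta$ only in the last $h$ rounds.

*(3) All strategies.* Condition on the abstraction. Choose $Q$ distributions over the actions such that every distribution is within total variation distance $\epsilon/h$ of one of them. Rounding a strategy to these distributions changes each value at height $h$ by at most $\epsilon$. There are at most $Q^{hK}$ rounded strategies for the last $h$ rounds. By Lemma 3 and step (2), the maxmin value is at least $v_{\rm unif}+3\epsilon$ with probability at most

$$Q^{hK}e^{-b^{n-h}}.$$

The numbers $Q$ and $h$ do not depend on $n$, so this tends to zero when $K=o(b^n)$. Together with step (1), this proves the first part.

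*(4) The second part.* If $\lambda^2>b$, apply Lemma 5(ii) with an arbitrarily large fixed $h$, and use $V_K\le V$ and (2). If $\lambda^2<b$, the claim follows from (2) and Theorem 2, whose proof below does not use Theorem 1. ∎

**Proof of Theorem 2.** Suppose that $K/K^*\to\infty$. By (2), Lemma 5(i) and Proposition 2 conditioned on $V$, the algorithm with target $V$ fails with probability at most

$$\eta_t+O\big(b^t\sqrt{K^*/K}\big)$$

for each fixed $t$. Let $n\to\infty$ and then $t\to\infty$. When the algorithm succeeds, its output guarantees $V$ by Observation 1. Hence $V_K=V$, and the output is a maxmin strategy.

Now suppose that $K/K^*\to0$. We choose $h\ge h_0$ such that $n-h\to\infty$ and, for large $n$, $K\le c_0K_h$. If $\lambda^2<b$, take $h=h_0$. If $\lambda^2>b$, then $K_h=K^*(b/\lambda^2)^{n-h}$, and it suffices to let $n-h$ grow slowly enough. By Proposition 1 and (2), we have $V_K<v_h\le V$ with probability tending to one. ∎

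**Proof of Theorem 3.** Define the real number $H$ by $K=b^{n-H}\lambda^{2H}$. Then $\delta=\lambda^{-H}$, and the assumptions say that $H\to\infty$ and $n-H\to\infty$. By (2), $(V-v^*)/\delta\to0$ in probability. It therefore suffices to estimate $v^*-V_K$.

Choose a constant integer $j_0$ with $c_0(\lambda^2/b)^{j_0}\ge1$. Proposition 1 with $h=\lceil H\rceil+j_0$ shows that

$$v^*-V_K\ge\kappa\lambda^{-j_0-1}\delta$$

with probability tending to one.

For a fixed integer $j\ge0$, Lemma 5(ii) with $h=\lfloor H\rfloor-j$ gives

$$\Pr[v^*-V_K>\kappa\lambda^{j+1}\delta]\le o(1)+O\big((b/\lambda^2)^{j/2}\big).$$

Choose $j$ so that the last term is below $\eta/2$. ∎

**Proof of Proposition 3.** For $a=b$, the solution of $\xi^b=1-\xi$ in $(0,1)$ is a fixed point of $f$, and hence it is the one in Lemma 1. Put $\rho=\xi^{b-1}$. Then $\rho(1+\rho)^{b-1}=1$ and $\lambda=(b\rho)^2$. Thus $\lambda^2>b$ if and only if $\rho>b^{-3/4}$. With $x=b^{1/4}$, this is equivalent to

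$$G(x):=3\ln x-(x^4-1)\ln(1+x^{-3})>0.$$

Differentiating twice and using $\ln(1+x^{-3})\ge2/(2x^3+1)$, we obtain

$$G''(x)=-\frac3{x^2}-12x^2\ln(1+x^{-3})+\frac{24x^2}{x^3+1}-\frac{3(x^4-1)(4x^3+1)}{x^2(x^3+1)^2}\le-\frac{3x(x^3-x-2)}{(x^3+1)^2}.$$

Hence $G$ is concave for $x\ge6^{1/4}$. Table 1 shows that $G(b^{1/4})>0$ for $b=2,\dots,6$. Direct evaluation gives

$$G(460^{1/4})\approx4.59842-4.59798>0,\qquad G(461^{1/4})\approx4.60005-4.60054<0.$$

By concavity, $G(b^{1/4})$ is positive for $6\le b\le460$ and negative for all $b\ge461$. ∎
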